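# Off the Sphere, the Deep Neural Tangent Kernel Learns the Laplace RKHS at a Polynomially Slower Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the dimension-free comparison between the Laplace kernel and the deep ReLU neural tangent kernel (NTK) fails on every spherical shell of positive thickness, and we determine the loss. Let $R$ be the outer radius of the shell, let $B$ be the total bias variance of the hidden layers, and put $\alpha=\frac2\pi\arccos\frac{R^2}{R^2+B}$. Approximating the unit ball of the Laplace RKHS to accuracy $\varepsilon$ costs NTK norm $\varepsilon^{-(1-\alpha)/\alpha+o(1)}$ in the worst dimension, whereas the cost on the sphere is bounded. The worst-case risk of optimally tuned NTK regression on this ball is $n^{-\alpha+o(1)}$ without noise and $n^{-\alpha/(1+\alpha)+o(1)}$ with noise. In dimension $d$, the best constant in the kernel comparison is of order $(1+R^2/B)^{d/2}$.

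## 1 Introduction

The neural tangent kernel (NTK) describes the training of very wide networks by gradient flow [10]. For fully connected ReLU networks with inputs on a sphere, its reproducing kernel Hilbert space (RKHS) is that of the Laplace kernel. Geifman et al. [8] proved this for one hidden layer, and Chen and Xu [4] and Bietti and Bach [3] for every depth.

The argument of Chen and Xu has a special feature. It compares the Maclaurin coefficients of the two kernels as functions of $x^\top y$, so its constants do not depend on the dimension. This matters for learning, because a constant that is exponential in the dimension says little about samples of polynomial size. In their discussion, Chen and Xu ask how far the two kernels deviate outside the sphere and whether the difference is significant.

We answer this question for the inclusion of the Laplace RKHS in the NTK RKHS. Fix $0\le R_0<R$ and let
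$$\Omega_d=\{x\in\mathbb R^d: R_0\le\|x\|\le R\},\qquad d\ge3 .$$
This may be a ball or an arbitrarily thin shell.

If all biases are initialized at zero, as in [4], the NTK is a sum of kernels homogeneous of orders $0$ and $1$ [8]. Its functions are then affine along rays and cannot approximate general functions on $\Omega_d$. We therefore use Gaussian biases, as in [10]. Let $N_k$ be the NTK with $k$ hidden layers, let $B$ be the sum of the bias variances of these layers, and put
$$\alpha=\frac2\pi\arccos\frac{R^2}{R^2+B}\in(0,1).$$
Let $K(x,y)=\exp(-\|x-y\|^\gamma/\sigma)$ with $1\le\gamma<2$ and $\sigma>0$. The Laplace kernel is the case $\gamma=1$.

**Theorem 1.** *For every $k\ge1$, as $\varepsilon\to0$,*
$$\sup_{d}\ \sup_{\|f\|_K\le1}\ \inf\Big\{\|g\|_{N_k}:\ \sup_{\Omega_d}|f-g|\le\varepsilon\Big\}=\varepsilon^{-\frac{1-\alpha}{\alpha}+o(1)} .$$

The loss carries over to learning. Let $x_1,\dots,x_n$ be independent samples from a distribution $P$ on $\Omega_d$. Let $y_i=f(x_i)+s\xi_i$ with independent standard normal $\xi_i$, and let $\hat f_\lambda$ minimize $\sum_i(y_i-g(x_i))^2+\lambda\|g\|_{N_k}^2$. Define
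$$\mathcal E(n,s)=\sup_{d,\ P,\ \|f\|_K\le1}\ \inf_{\lambda>0}\ \mathbb E\|\hat f_\lambda-f\|^2_{L^2(P)} .$$

**Theorem 2.** *For every $k\ge1$, as $n\to\infty$:*

1. $\mathcal E(n,0)=n^{-\alpha+o(1)}$.
2. $\mathcal E(n,1)=n^{-\alpha/(1+\alpha)+o(1)}$.

On the sphere $\|x\|=R$, the cost in Theorem 1 is bounded, and the two risks are $O(n^{-1})$ and $O(n^{-1/2})$. Regression with $K$ itself keeps these faster rates on the shell.

As an example, take one hidden layer and $R=B=1$, so that $\alpha=2/3$. Any inward thickening of the unit sphere changes the NTK rates to $n^{-2/3}$ and $n^{-2/5}$. For bias variance $B=0.01$, we get $\alpha\approx0.09$.

The last result gives the cost of exact representation in each dimension.

**Theorem 3.** *Let $\gamma=1$, and let $C_d$ be the smallest constant such that $C_dN_k-K$ is a positive definite kernel on $\Omega_d$. There are $c,C>0$ independent of $d$ such that*
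$$c\,(1+R^2/B)^{d/2}\le C_d\le C\,(1+R^2/B)^{d/2}.$$

For any fixed slack in the exponents, the lower bounds in Theorems 1 and 2 hold already in dimension $O(\log(1/\varepsilon))$ and $O(\log n)$. Theorem 3 shows that for the Laplace kernel a polynomial loss requires at least logarithmic dimension.

### 1.1 Further Related Work

The closest results off the sphere concern fixed dimension. Li et al. [13] showed that the NTK eigenvalues decay like $j^{-(d+1)/d}$ on general domains. Bach [2], extending Le Roux and Bengio [12], showed that uniformly distributed biases give spline kernels on a ball, and identified their RKHS as Sobolev spaces. Neither gives a dimension-free comparison of the NTK with the Laplace kernel. Geifman et al. [8] and Lencevičius [11] compared the two kernels experimentally off the sphere. Holzmüller and Schölpple [9] treated other activations on the sphere.

Several of our tools are known. The representation of angles and distances by random half-spaces is classical, and appears for neural kernels in [2, 5, 12]. Polyanskiy, Suresh and Wu [16] used the three-lines theorem to obtain sharp statistical exponents in population recovery. Liang and Tran-Bach [15] studied neural kernels as probability generating functions. Our regression bounds use leave-one-out analysis [17] and the implicit regularization of interpolation in high dimension [14].

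## 2 Preliminaries

Write $\mathbf i=\sqrt{-1}$ and let $\mathbf e_1$ be the first coordinate vector. We fix exponents $0<p<\alpha<q<1$, which will tend to $\alpha$ at the end of each proof. The constants $c,C>0$ may change from line to line. They may depend on $p,q,R_0,R$ and the kernel parameters, but never on $d$, $n$ or $\varepsilon$.

### 2.1 Positive Definite Kernels

The relation $K_1\preccurlyeq K_2$ means that $K_2-K_1$ is a positive definite kernel, that is, all its Gram matrices are positive semidefinite. For a kernel $G$, the RKHS norm on $\Omega_d$ is $\|\cdot\|_G$. For a real or complex measure $\nu$, let $|\nu|$ be its total variation norm, and write
$$\nu(f)=\int f\,d\nu,\qquad \|\nu\|_G^2=\iint G(x,y)\,d\nu(x)\,d\bar\nu(y).$$
Then $|\nu(f)|\le\|f\|_G\|\nu\|_G$. Conversely, if $|\nu(f)|\le\Lambda\|\nu\|_G$ for all finitely supported real $\nu$, then $\|f\|_G\le\Lambda$ [1].

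**Exponential Power Kernel.** We have
$$K(x,y)=\int_0^\infty e^{-t\|x-y\|^2}\mu(t)\,dt, \tag{1}$$
where $\mu$ is a one-sided stable density of index $\gamma/2$. It is bounded, continuous and positive on $(0,\infty)$, and $\mu(t)\sim Ct^{-1-\gamma/2}$ as $t\to\infty$ [18]. In particular, $\mu(t)\le Ct^{-3/2}$. Since $\int_0^\infty(1-e^{-tr^2})t^{-3/2}dt=2\sqrt\pi\,r$, every real $\nu$ with $\nu(1)=0$ satisfies
$$\|\nu\|_K^2\le C\,E(\nu),\qquad E(\nu):=-\iint\|x-y\|\,d\nu(x)\,d\nu(y). \tag{2}$$

**Neural Tangent Kernel.** We use the network of [4, Eq. (1)], with the bias of layer $l$ equal to $\beta_l$ times a trainable vector initialized from $\mathcal N(0,I)$. Assume $\beta_1>0$ and $\beta_2,\dots,\beta_{k+1}\ge0$. Put $B_l=\beta_1^2+\dots+\beta_l^2$, so that $B=B_k$. The arc-cosine functions [5] are
$$\kappa_0(z)=\frac12+\frac{\arcsin z}{\pi},\qquad \kappa_1(z)=z\kappa_0(z)+\frac{\sqrt{1-z^2}}\pi .$$
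Both have nonnegative Maclaurin coefficients.

A prime denotes evaluation at the second argument of a kernel. With $\Sigma_0=N_0=x^\top y+\beta_1^2$, the NTK recursion [10] is
$$a_l=\sqrt{\|x\|^2+B_{l+1}},\qquad u_l=\frac{\Sigma_l}{a_la_l'},$$
$$\Sigma_{l+1}=a_la_l'\,\kappa_1(u_l)+\beta_{l+2}^2,\qquad N_{l+1}=\Sigma_{l+1}+N_l\,\kappa_0(u_l). \tag{3}$$
Each $u_l$ is positive definite with unit diagonal, and $|N_k|\le C$ on $\Omega_d\times\Omega_d$.

## 3 Results on Approximation

This section proves Theorems 1 and 3. For the upper bounds, we compare $N_k$ with the distance function of a geometry of curvature $1/B$. By (2), the kernel $K$ is controlled by the distance at curvature $0$, and we pass between the two by analytic continuation in the curvature. For the lower bound in Theorem 1, we construct a target with a pole in a region where the NTK is analytic.

The first step moves all the biases into one layer.

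**Lemma 4** (Proof in Appendix A.1). *We have $N_k\succcurlyeq c\,(1+\arcsin u)$, where*
$$u(x,y)=\frac{x^\top y+B}{\sqrt{(\|x\|^2+B)(\|y\|^2+B)}} .$$
*On the sphere $\|x\|=R$, we also have $K\preccurlyeq CN_k$.*

The lemma lets us reduce to measures of total mass zero. It gives $|\nu(1)|\le C\|\nu\|_{N_k}$ for every real $\nu$. Obtain $\nu_0$ from $\nu$ by subtracting a point mass of size $\nu(1)$ at any point of $\Omega_d$. By (2),
$$|\nu_0|\le2|\nu|,\qquad \|\nu_0\|_{N_k}\le C\|\nu\|_{N_k},\qquad \|\nu\|_K^2\le C E(\nu_0)+C\|\nu\|_{N_k}^2. \tag{4}$$

### 3.1 Analytic Continuation in the Curvature

For $x\ne y$ in $\Omega_d$, let $\ell\le R$ be the distance from the origin to the line through $x$ and $y$. Define
$$D_z(x,y)=\|x-y\|\sqrt{1+z\ell^2}\int_0^1\frac{dt}{1+z\|(1-t)x+ty\|^2},\qquad D_z(x,x)=0. \tag{5}$$
For a real measure $\nu$ with $\nu(1)=0$, put
$$\Phi(z)=-\iint D_z(x,y)\,d\nu(x)\,d\nu(y).$$
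This function is analytic on $\mathbb C\setminus(-\infty,-1/R^2]$, and $\Phi(0)=E(\nu)$.

**Lemma 5.** *Let $w\sim\mathcal N(0,I_d)$. For $\Re z>0$,*
$$\Phi(z)=\sqrt{2\pi}\int_{\mathbb R}e^{-zb^2/2}\ \mathbb E_w\big[\nu(\{x:w^\top x+b>0\})^2\big]\,db. \tag{6}$$
*In particular, $|\Phi(z)|\le\Phi(1/B)\le C\|\nu\|_{N_k}^2$ whenever $\Re z\ge1/B$.*

*Proof.* Let $z>0$. The integrand in (5), multiplied by its prefactor and by $\sqrt z$, is the angular speed of the vector $(\sqrt z((1-t)x+ty),1)$. Thus $\sqrt zD_z(x,y)$ is the angle between $(\sqrt zx,1)$ and $(\sqrt zy,1)$.

A standard Gaussian linear form separates two vectors with probability equal to their angle divided by $\pi$. Writing $I_x=\mathbf 1\{w^\top x+b>0\}$ with $b\sim\mathcal N(0,1/z)$, we get
$$D_z(x,y)=\sqrt{\pi/2}\int_{\mathbb R} e^{-zb^2/2}\,\mathbb E_w(I_x-I_y)^2\,db .$$
Integrating against $\nu\otimes\nu$ and using $\nu(1)=0$ proves (6) for $z>0$. Both sides are analytic for $\Re z>0$, so (6) holds there too.

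Taking absolute values in (6) gives $|\Phi(z)|\le\Phi(1/B)$ for $\Re z\ge1/B$. Finally, $D_{1/B}=\sqrt B\arccos u$. Hence $\Phi(1/B)=\sqrt B\iint\arcsin u\,d\nu\,d\nu$, and Lemma 4 applies. ∎

So $\Phi$ is small on a line and analytic away from a ray. The number $\alpha$ is the harmonic measure of that line at $z=0$ in the region between them.

**Theorem 6.** *Every real measure $\nu$ on $\Omega_d$ satisfies*
$$\|\nu\|_K\le C\|\nu\|_{N_k}^{p}|\nu|^{1-p}. \tag{7}$$
*Consequently, if $\|f\|_K\le1$ and $\varepsilon>0$, there is $g$ with $\sup_{\Omega_d}|f-g|\le\varepsilon$ and $\|g\|_{N_k}\le C\varepsilon^{-(1-p)/p}$.*

*Proof.* By (4), homogeneity, and $\|\nu\|_{N_k}\le C|\nu|$, inequality (7) reduces to showing $\Phi(0)\le C\|\nu\|_{N_k}^{2p}$ when $\nu(1)=0$ and $|\nu|\le1$. Put
$$z(\zeta)=\frac1B-\Big(\frac1B+\frac1{R^2}\Big)\sin\zeta,\qquad \zeta_0=\frac{(1-\alpha)\pi}2,\qquad \zeta_1=\frac{\zeta_0}{1-p}<\frac\pi2 .$$
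Then $z(\zeta_0)=0$. On the strip $0\le\Re\zeta\le\zeta_1$ we have $\sin\zeta\notin[1,\infty)$, so $\Phi(z(\zeta))$ is analytic there.

We next bound the denominator in (5). For $0\le r\le R$, we can write
$$1+z(\zeta)r^2=(1+r^2/B)(1-t\sin\zeta)\quad\text{for some }t\in[0,1].$$
For $\zeta=a+\mathbf ib$ in the strip,
$$|1-t\sin\zeta|^2=(t\cosh b-\sin a)^2+(1-t^2)\cos^2a\ge(1-\sin a)^2 .$$
Indeed, the middle expression is at least $(1-t\sin a)^2$ if $t\ge\sin a$, and at least $\cos^4a$ otherwise.

It follows that $|\Phi(z(\zeta))|\le C(1+|\sin\zeta|)^{1/2}$, so $e^{\zeta^2}\Phi(z(\zeta))$ is bounded by $C$ on the strip. On the line $\Re\zeta=0$ we have $\Re z=1/B$, so Lemma 5 bounds it by $C\|\nu\|^2_{N_k}$. Since $1-\zeta_0/\zeta_1=p$, Hadamard's three-lines theorem gives the required bound at $\zeta_0$.

For the second claim, (7) and the weighted arithmetic–geometric mean inequality give
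$$\nu(f)\le\Lambda\|\nu\|_{N_k}+\varepsilon|\nu|,\qquad \Lambda=C\varepsilon^{-(1-p)/p}.$$
The right side is the support function of $\{g+h:\|g\|_{N_k}\le\Lambda,\ \|h\|_\infty\le\varepsilon\}$ in the space of continuous functions on $\Omega_d$. This set is convex. It is closed because an RKHS ball of a continuous kernel on a compact set is compact in the uniform norm. By the Hahn–Banach theorem, it contains $f$. ∎

### 3.2 A Target with a Pole

The lower bound uses a small ellipsoid that looks round to the last hidden layer. For $r\in(R_0,R)$, put
$$A=\sqrt{1+r^2/B},\qquad \theta_*=\arctan\big((2A^2-1)^{-1/2}\big).$$
Then $\cos2\theta_*=r^2/(r^2+B)$, so $4\theta_*/\pi\to\alpha$ as $r\to R$. We can therefore fix $r$, angles $\theta_*<\theta_0<\theta_1<\pi/4$, and $M\ge2$ such that
$$\frac{b(\theta_0)}{b(\theta_1)}<q,\qquad\text{where } b(\theta)=\theta-\frac{\theta^2}{M^2}. \tag{8}$$
For $\rho\in[-M,M]$ and a unit vector $\omega\perp\mathbf e_1$, define
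$$x(\rho,\omega)=r\mathbf e_1+\delta\,(A\tanh\rho\ \mathbf e_1+\operatorname{sech}\rho\ \omega).$$
The constant $\delta>0$ is taken small enough that these points lie in $\Omega_d$ and have first coordinate at least $r/2$. Let $P_d$ be the law of $x(\rho,\omega)$ for independent uniform $\rho$ and $\omega$.

**Lemma 7** (Proof in Appendix A.2). *If $\delta$ and $w_0>0$ are sufficiently small constants, then for $|\omega^\top\omega'|\le w_0$ the function $(\rho,\rho')\mapsto N_k(x(\rho,\omega),x(\rho',\omega'))$ extends analytically to $\mathcal R\times\mathcal R$ and is bounded there by $C$. Here $\mathcal R=\{|\Re\rho|\le M,\ |\Im\rho|\le\theta_1\}$.*

Fix such a $\delta$. Put $v=\tan\theta_0$, $\tau=Av$ and $\eta=(2A^2-1)v^2-1$. Since $\theta_0>\theta_*$, we have $\eta>0$. With $X=(x-r\mathbf e_1)/\delta$, define
$$W(x)=\|X\|^2+2\mathbf i\tau X_1+\tau^2+\eta,\qquad f_0=\Re\frac{e^{-W}}{W}.$$

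**Lemma 8** (Proof in Appendix B). *We have $\|f_0\|_K\le C$.*

Let $f_*=f_0/C$ with this constant, so that $\|f_*\|_K\le1$.

**Theorem 9.** *There are $c,C>0$ such that, if $C\le\Lambda\le e^{cd}$ and $\|g\|_{N_k}\le\Lambda$, then*
$$\|f_*-g\|_{L^2(P_d)}\ge\Lambda^{-q/(1-q)} .$$

*Proof.* For real $m>0$, let $\psi_m(\rho)=\exp(m(\mathbf i\rho-\rho^2/M^2))$ and $d\nu_m=\psi_m(\rho)\,dP_d$. On the real axis, $|\psi_m|\le1$.

For $0<\theta\le\theta_1$, let $\Gamma_\theta$ be the polygonal path through $-M$, $-M+\mathbf i\theta$, $M+\mathbf i\theta$ and $M$. We have $|\psi_m|\le e^{-mb(\theta)}$ on its horizontal side, and $|\psi_m|\le e^{-m}\le e^{-mb(\theta)}$ on its vertical sides. Write $b_j=b(\theta_j)$.

*The NTK norm of $\nu_m$.* Condition on $\omega,\omega'$ in the double integral $\|\nu_m\|_{N_k}^2$. When $|\omega^\top\omega'|\le w_0$, Lemma 7 lets us move the $\rho$ integral to $\Gamma_{\theta_1}$. The $\rho'$ integral carries the factor $\psi_m(-\rho')$, and we move it to the conjugate path. The remaining event has probability at most $2e^{-(d-1)w_0^2/2}$. Hence
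$$\|\nu_m\|_{N_k}\le C_1e^{-mb_1}\qquad\text{for } m\le cd. \tag{9}$$

*The integral of the target.* On the ellipsoid, with $h=\tanh\rho$,
$$W=W(h)=(A^2-1)h^2+2\mathbf i\tau Ah+1+\tau^2+\eta .$$
Its roots are $\mathbf iv$ and $-\mathbf i\tilde v$, where $\tilde v=v+2A^2v/(A^2-1)>v$. For real $h$ we have $\overline{W(h)}=W(-h)$. Thus $f_0$ continues meromorphically as
$$\frac12\Big(\frac{e^{-W(h)}}{W(h)}+\frac{e^{-W(-h)}}{W(-h)}\Big).$$
Choose $\theta_2$ with $\theta_0<\theta_2<\min(\theta_1,\arctan\tilde v)$. The only singularity between $[-M,M]$ and $\Gamma_{\theta_2}$ is a simple pole at $\rho=\mathbf i\theta_0$. Since $\psi_m(\mathbf i\theta_0)=e^{-mb_0}$ and $b_2>b_0$, the residue theorem gives
$$|\nu_m(f_*)|\ge2c_1e^{-mb_0}\qquad\text{for } m\ge C. \tag{10}$$

*Comparison.* Choose $m$ so that $C_1\Lambda e^{-mb_1}=c_1e^{-mb_0}$. For $\Lambda$ in the stated range, both (9) and (10) apply. Therefore
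$$\|f_*-g\|_{L^2(P_d)}\ge|\nu_m(f_*-g)|\ge c_1e^{-mb_0}=c\,\Lambda^{-b_0/(b_1-b_0)} .$$
By (8), $b_0/(b_1-b_0)<q/(1-q)$, which proves the claim for $\Lambda\ge C$. ∎

*Proof of Theorem 1.* Theorem 6 bounds the cost by $C\varepsilon^{-(1-p)/p}$. Theorem 9, applied with $\Lambda=(2\varepsilon)^{-(1-q)/q}$ and $d\ge C\log(1/\varepsilon)$, shows that the cost is at least $\Lambda$. Let $p,q\to\alpha$. ∎

### 3.3 The Best Constant in Dimension $d$

For $r\in(R_0,R)$ and $0\le l<k$, put $\vartheta_l=B_{l+1}/(r^2+B_{l+1})$ and $T_l=\operatorname{diag}(\sqrt{\vartheta_l},1,\dots,1)$.

**Lemma 10** (Proof in Appendix A.2). *Let $x=r\mathbf e_1+\delta X$ and $y=r\mathbf e_1+\delta Y$. There are numbers $0<c_l\le C$, with $C$ independent of $r$, such that as $\delta\to0$, uniformly for bounded $X,Y$,*
$$N_k(x,y)=\frac{N_k(x,x)+N_k(y,y)}2-\delta\sum_{l<k}c_l\|T_l(X-Y)\|+o(\delta).$$

*Proof of Theorem 3.* For the upper bound, let $\nu(1)=0$ and substitute $w=\|w\|\omega$ and $b=\|w\|t$ in (6). We have
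$$\mathbb E\big[\|w\|e^{-zt^2\|w\|^2/2}\big]=(1+zt^2)^{-(d+1)/2}\,\mathbb E\|w\|.$$
Half-spaces with $|t|>R$ have $\nu$-measure zero. Hence, for $z>0$,
$$\Phi(z)=\sqrt{2\pi}\ \mathbb E\|w\|\int_{-R}^R\frac{\mathbb E_\omega\big[\nu(\{x:\omega^\top x+t>0\})^2\big]}{(1+zt^2)^{(d+1)/2}}\,dt .$$
Letting $z\to0$ gives $\Phi(0)\le(1+R^2/B)^{(d+1)/2}\Phi(1/B)$. Lemma 5 and (4) then give the upper bound on $C_d$.

For the lower bound, let $\nu$ be a compactly supported real measure on $\mathbb R^d$ with $\nu(1)=0$. Apply $K\preccurlyeq C_dN_k$ to its image under $X\mapsto r\mathbf e_1+\delta X$, divide by $\delta$, and let $\delta\to0$. Lemma 10 gives
$$E(\nu)\le C\,C_d\sum_{l<k}E(T_l\nu), \tag{11}$$
where $T_l\nu$ is the image of $\nu$ under $T_l$.

Up to a factor depending only on $d$, the Fourier representation of the Euclidean distance gives, for every invertible diagonal $T$,
$$E(T\nu)=\frac1{|\det T|}\int|\hat\nu(\xi)|^2\,\|T^{-1}\xi\|^{-d-1}\,d\xi .$$
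Let $\nu$ have density $\Delta^d(\chi(X)\cos tX_1)$, where $\chi$ is a smooth bump function and $\Delta$ is the Laplacian. As $t\to\infty$, these integrals concentrate around $\xi=\pm t\mathbf e_1$. By dominated convergence,
$$\frac{E(T_l\nu)}{E(\nu)}\to\vartheta_l^{-1/2}\vartheta_l^{(d+1)/2}=\vartheta_l^{d/2}\le(1+r^2/B)^{-d/2}.$$
Insert this in (11) and let $r\to R$. ∎

## 4 Results on Kernel Ridge Regression

We now prove Theorem 2. The upper bounds follow from Theorem 6. For the lower bounds, we show that the estimator has either too small a norm to escape Theorem 9 or a large variance.

*Proof of the upper bounds.* Let $\lambda\ge1$ and $\kappa=\sup_{x\in\Omega_d}N_k(x,x)\le C$. Fit $n+1$ samples, with Gram matrix $G$ and hat matrix $H=G(G+\lambda I)^{-1}$. The $i$-th leave-one-out residual equals the $i$-th training residual divided by
$$1-H_{ii}=\lambda\,[(G+\lambda I)^{-1}]_{ii}\ge\frac{\lambda}{\kappa+\lambda}.$$
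The squared training residuals sum to at most the objective at any $g$. By exchangeability,
$$s^2+\mathbb E\|\hat f_\lambda-f\|_{L^2(P)}^2\le(1+\kappa/\lambda)^2\Big(s^2+\|f-g\|_\infty^2+\frac\lambda n\|g\|_{N_k}^2\Big). \tag{12}$$
Take $g$ from Theorem 6 with $\varepsilon=(\lambda/n)^{p/2}$. The risk is then at most $C(s^2/\lambda+(\lambda/n)^p)$. Choose $\lambda=1$ if $s=0$ and $\lambda=n^{p/(1+p)}$ if $s=1$, and let $p\to\alpha$. ∎

On the sphere, Lemma 4 allows $g=f$ in (12). The same choice works for regression with $K$ on the shell. This gives the rates $O(n^{-1})$ and $O(n^{-1/2})$ quoted in the introduction.

**Lemma 11.** *Fix $\delta_0>0$ and let $n\ge2$. For at most $n$ points of $\Omega_d$ at mutual distance at least $\delta_0$, the Gram matrix of $N_k$ has smallest eigenvalue at least $c/\sqrt{\log n}$.*

*Proof.* For two distinct such points,
$$1-u^2=\frac{B\|x-y\|^2+\|x\|^2\|y\|^2-(x^\top y)^2}{(\|x\|^2+B)(\|y\|^2+B)}\ge c .$$
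For $j\ge C\log n$, the Gram matrix of $u^j$ therefore has unit diagonal and off-diagonal entries of modulus at most $1/(2n)$. It is at least $I/2$. The odd Maclaurin coefficients of $\arcsin$ are of order $j^{-3/2}$, so summing over these $j$ and applying Lemma 4 proves the claim. ∎

From now on let $d=\lceil C\log n\rceil$ with $C$ large. With probability tending to one, $n$ independent uniform directions $\omega_i$ have pairwise inner products at most $1/2$. On this event, the corresponding samples from $P_d$ are at mutual distance at least $\delta\operatorname{sech}M$.

*Proof of the lower bound in part (1).* Use $P_d$ and $f_*$, and work on the event above. Take $g$ from Theorem 6 with $\varepsilon=n^{-p/2}$. By Lemma 11, the residuals $f_*(x_i)-g(x_i)$ have an interpolant of norm at most $C\varepsilon\sqrt n(\log n)^{1/4}$. Adding it to $g$ gives an interpolant of the data with norm at most
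$$\Lambda=Cn^{(1-p)/2}(\log n)^{1/4}.$$
Thus $\|\hat f_\lambda\|_{N_k}\le\Lambda$ for every $\lambda$. Theorem 9 gives squared error at least $n^{-(1-p)q/(1-q)+o(1)}$. Let $p,q\to\alpha$. ∎

This argument applies to every estimator whose norm is at most that of the minimum-norm interpolant. It therefore covers a data-dependent ridge, and gradient flow from zero with any stopping rule.

*Proof of the lower bound in part (2).* Put $\lambda_*=n^{\alpha/(1+\alpha)}$ and $m=\lfloor n/(\lambda_*\log n)\rfloor$. Choose unit vectors $\omega_1,\dots,\omega_m\perp\mathbf e_1$ with pairwise inner products at most $1/2$. Let $P$ be the equal mixture of $P_d$ and the uniform distribution on the atoms $R\omega_j$. The target is again $f_*$.

Given the inputs, the risk splits into two terms. One is the squared error of the noiseless fit $\bar f_\lambda$, and the other is the integrated variance of $\hat f_\lambda$.

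*Case $\lambda\ge\lambda_*$.* Take $g$ from Theorem 6 with $\varepsilon=(\lambda_*/n)^{p/2}$. Comparing objectives gives
$$\|\bar f_\lambda\|_{N_k}^2\le n\varepsilon^2/\lambda+\|g\|_{N_k}^2\le C(n/\lambda_*)^{1-p}.$$
By Theorem 9, the risk is at least $c\,(n/\lambda_*)^{-(1-p)q/(1-q)}$, where $n/\lambda_*=n^{1/(1+\alpha)}$.

*Case $\lambda<\lambda_*$.* With probability tending to one, the distinct sample points are separated by a constant distance and, by Chernoff's bound, every atom is sampled $n_j\in[n/(4m),\,n/m]$ times. Let $\mathbf v\in\{0,1\}^n$ indicate the samples at atom $j$.

By Lemma 11, $\mathbf v$ is interpolated by a function of squared norm at most $C\sqrt{\log n}$. The minimum of the ridge objective for labels $\mathbf v$ is $\mathbf v^\top(I-H)\mathbf v$, where $H$ is now the hat matrix of the $n$ samples. For large $n$, therefore,
$$\mathbf v^\top(I-H)\mathbf v\le C\lambda_*\sqrt{\log n}\le n_j/2 .$$
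Since $\|\mathbf v\|^2=n_j$, this implies $\|H\mathbf v\|^2\ge n_j/4$. The prediction at atom $j$ is $\mathbf v^\top Hy/n_j$, so its variance is at least $1/(4n_j)\ge m/(4n)$. The atoms have total mass $1/2$, and the risk is at least $c/(\lambda_*\log n)$.

Combine the two cases and let $p,q\to\alpha$. ∎

## 5 Discussion

The restriction to a sphere is essential for the dimension-free form of the Chen–Xu comparison. On a shell, the inclusion still holds in each dimension, but its constant grows exponentially and the worst-case learning rates deteriorate polynomially. The exponents do not depend on the thickness of the shell, the bandwidth $\sigma$, or the power $\gamma\in[1,2)$. The architecture enters them only through $B$. If every layer has bias variance $\beta^2$, then $B=k\beta^2$, so each added layer improves the exponents and no finite depth restores the spherical ones.

Three questions remain. First, we have not treated the opposite direction, the approximation of the NTK unit ball by the Laplace RKHS. Second, our results concern approximation and regression, and the sharp exponent for classification margins may differ. Third, we have not determined the factors hidden in the $o(1)$ terms.

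## References

[1] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

[2] F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

[3] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[4] L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021. arXiv:2009.10683.

[5] Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[6] P. Erdős, W. Feller and H. Pollard. A property of power series with positive coefficients. *Bull. Amer. Math. Soc.* 55, 1949.

[7] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 2006.

[8] A. Geifman, A. Yadav, Y. Kasten, M. Galun, D. Jacobs and R. Basri. On the similarity between the Laplace and neural tangent kernels. *NeurIPS*, 2020.

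[9] D. Holzmüller and M. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.

[10] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[11] R. P. Lencevičius. An empirical analysis of the Laplace and neural tangent kernels. arXiv:2208.03761, 2022.

[12] N. Le Roux and Y. Bengio. Continuous neural networks. *AISTATS*, 2007.

[13] Y. Li, Z. Yu, G. Chen and Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR* 25, 2024.

[14] T. Liang and A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.* 48, 2020.

[15] T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.* 117, 2022.

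[16] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[17] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation* 15, 2003.

[18] V. M. Zolotarev. *One-Dimensional Stable Distributions.* Amer. Math. Soc., 1986.

# Appendices

## A Proofs for Neural Tangent Kernel

### A.1 Proof of Lemma 4

Write $\sqrt{1-z}=1-\sum_{n\ge1}f_nz^n$, where $f_n>0$ is of order $n^{-3/2}$, and put
$$F(z)=\sqrt{1+z}-\sqrt{1-z}=2\sum_{n\text{ odd}}f_nz^n .$$
The Maclaurin coefficients of $F$ and $\arcsin$ agree up to constant factors. The next lemma removes one nonlinearity from inside $F$.

**Lemma 12.** *Let $U$ be a real positive definite kernel with unit diagonal, and let $\rho$ be a real function on the same set. Put $S=\operatorname{sech}\rho$ and $h=\tanh\rho$. Then, for an absolute constant $c>0$,*
$$F(SS'\kappa_1(U)+hh')\succcurlyeq c\,F(SS'U+hh').$$

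*Proof. Step 1: an expansion.* Since $1\mp hh'=SS'\cosh(\rho\mp\rho')$, for $|z|\le1$ we have
$$F(SS'z+hh')=F(hh')+\sum_{n\ge1}f_nz^nJ_n, \tag{13}$$
where
$$J_n=\sqrt{SS'}\,\big[\operatorname{sech}^{n-1/2}(\rho-\rho')-(-1)^n\operatorname{sech}^{n-1/2}(\rho+\rho')\big].$$
The Fourier transform of $\operatorname{sech}^s$ is
$$G_s(\xi)=\frac{2^{s-1}}{\Gamma(s)}\Big|\Gamma\Big(\frac{s+\mathbf i\xi}2\Big)\Big|^2=G_s(0)\prod_{j\ge0}\Big(1+\frac{\xi^2}{(s+2j)^2}\Big)^{-1}.$$
The product increases with $s$, and $G_s(0)$ is of order $s^{-1/2}$ for $s\ge1/2$. By Fourier inversion,
$$J_n=\frac{\sqrt{SS'}}\pi\int_{\mathbb R}G_{n-1/2}(\xi)\,\chi_n(\xi\rho)\,\chi_n(\xi\rho')\,d\xi,$$
where $\chi_n=\cos$ for odd $n$ and $\chi_n=\sin$ for even $n$. Hence
$$J_n\succcurlyeq c\sqrt{j/n}\ J_j\succcurlyeq0\qquad\text{if } n\ge j\ge1\text{ and } n\equiv j\pmod 2. \tag{14}$$

*Step 2: a renewal estimate.* The function $\kappa_1$ is a probability generating function with mean $1$. It has mass $1/\pi$ at $0$ and mass $1/2$ at $1$. Let $Z_n$ be a sum of $n$ independent variables with this law. We use two published facts.

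- For independent nonnegative variables with means at most $1$, the sum is less than its mean plus $1$ with probability at least $1/13$ [7]. Thus $\Pr(Z_j\le j)\ge1/13$.
- For an aperiodic law on the nonnegative integers with mean $1$, the renewal sequence $V(m)=\sum_{n\ge0}\Pr(Z_n=m)$ tends to $1$ [6]. Since also $V(m)\ge2^{-m}$, we have $\inf_mV(m)>0$.

By the Markov property, for every $j\ge1$,
$$\sum_{n\ge j}\Pr(Z_n=j)=\sum_{m\le j}\Pr(Z_j=m)\,V(j-m)\ge c_0>0 .$$
Also $\Pr(Z_n=j)\le2^j\kappa_1(1/2)^n$, and $\kappa_1(1/2)<1$. For a large absolute integer $L$, the terms with $n>Lj$ therefore contribute at most $c_0/2$. Finally, $\Pr(Z_{n+1}=j)\ge\Pr(Z_n=j)/\pi$, which lets us restrict to one parity:
$$\sum_{\substack{j\le n\le Lj+1\\ n\equiv j\ (\mathrm{mod}\ 2)}}\Pr(Z_n=j)\ge\frac{c_0}{2(1+\pi)} . \tag{15}$$

*Step 3: comparison.* Substitute $z=\kappa_1(U)$ in (13) and expand $\kappa_1(U)^n=\sum_j\Pr(Z_n=j)U^j$. The resulting double series converges absolutely, and all its terms are positive definite. Keep only $F(hh')$ and the terms with $j\ge1$ and $n$ as in (15). For these terms, (14) gives $f_nJ_n\succcurlyeq cf_jJ_j$. Therefore
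$$F(SS'\kappa_1(U)+hh')\succcurlyeq F(hh')+c\sum_{j\ge1}f_jU^jJ_j\succcurlyeq c\,F(SS'U+hh').\qquad∎$$

*Proof of Lemma 4.* The recursion (3) gives $N_{l+1}\succcurlyeq N_l/2$ and $N_0\succcurlyeq\beta_1^2$. Hence
$$N_k\succcurlyeq2^{1-k}\beta_1^2\,\kappa_0(u_{k-1})\succcurlyeq c\,(1+F(u_{k-1})).$$
For $0\le l\le k-1$, define
$$v_l=\frac{\Sigma_l+B-B_{l+1}}{a_{k-1}a_{k-1}'},$$
so that $v_{k-1}=u_{k-1}$ and $v_0=u$. For $l\ge1$, put $S=a_{l-1}/a_{k-1}$ and $h=\sqrt{B-B_l}/a_{k-1}$. Then $S>0$, $S^2+h^2=1$, and
$$v_l=SS'\kappa_1(u_{l-1})+hh',\qquad v_{l-1}=SS'u_{l-1}+hh'.$$
Lemma 12 gives $F(v_l)\succcurlyeq cF(v_{l-1})$. Iterating proves $N_k\succcurlyeq c(1+F(u))$, which is the first claim.

On the sphere $\|x\|=R$, write $u=S^2z+h^2$ with $z=x^\top y/R^2$ and $h^2=B/(R^2+B)$. The corresponding $\rho$ is a positive constant, so in (13),
$$J_n\ge S\big(1-\operatorname{sech}^{1/2}2\rho\big)>0 .$$
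The $n$-th Maclaurin coefficient of $1+F(u)$ in $z$ is thus at least $c(n+1)^{-3/2}$. That of $K$ is $O((n+1)^{-1-\gamma/2})$ by [4, Section 4]. Comparing coefficients proves the second claim. ∎

### A.2 Proofs of Lemmas 7 and 10

Both lemmas rest on one local expansion. Let $x=r\mathbf e_1+\delta X$ and $y=r\mathbf e_1+\delta Y$ with $X,Y$ bounded. Put $r_l=\sqrt{r^2+B_{l+1}}$ and $\Delta_l=a_l^2+a_l'^2-2\Sigma_l$. Then $\Delta_0=\delta^2\|X-Y\|^2$, and (3) gives
$$1-u_l=\frac{\Delta_l-(a_l-a_l')^2}{2a_la_l'},\qquad \Delta_{l+1}=\Delta_l-2a_la_l'\big(\kappa_1(u_l)-u_l\big).$$
We also have $a_l=r_l+\delta rX_1/r_l+O(\delta^2)$.

The functions $\kappa_0$ and $\kappa_1$ are analytic on $\mathbb D=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. As $z\to1$ in $\mathbb D$, we have $\kappa_1(z)-z=O(|1-z|^{3/2})$ [4, Appendix A.3]. By induction on $l$, we obtain $\Delta_l=\Delta_0+O(\delta^3)$ for $l\le k$, and for $l<k$,
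$$1-u_l=\frac{\delta^2}{2r_l^2}\big(Q_l+O(\delta)\big),\qquad Q_l=\|X-Y\|^2-(1-\vartheta_l)(X_1-Y_1)^2. \tag{16}$$

*Proof of Lemma 10.* Here $Q_l=\|T_l(X-Y)\|^2$. By (16),
$$\kappa_0(u_l)=1-\frac{\delta\|T_l(X-Y)\|}{\pi r_l}+O(\delta^{3/2}).$$
Moreover, $\Sigma_l=(a_l^2+a_l'^2)/2+O(\delta^2)$ and $N_l(x,x)=\sum_{j\le l}a_j^2$. Induction in (3) gives the claim with $c_l=(\pi r_l)^{-1}\sum_{j\le l}r_j^2$. ∎

*Proof of Lemma 7.* The computation above involves $X$ and $Y$ only through $X_1$, $Y_1$, $\|X\|^2$, $\|Y\|^2$ and $\|X-Y\|^2$. Put $h=\tanh\rho$, $S=\operatorname{sech}\rho$ and $w=\omega^\top\omega'$. On the ellipsoid,
$$X_1=Ah,\qquad \|X\|^2=1+(A^2-1)h^2,$$
$$\|X-Y\|^2=A^2(h-h')^2+2-h^2-h'^2-2wSS' .$$
These expressions are analytic and bounded on a neighborhood of $\mathcal R\times\mathcal R$, and they do not involve $d$. For small $\delta$, the $a_l$ are analytic there as well. The induction leading to (16) thus remains valid for complex $\rho,\rho'$, provided that $u_l\in\mathbb D$ at each step.

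To check this, put $t_l=A^2\vartheta_l$. For $l<k$ we have $B_{l+1}\le B$, so $0<t_l\le1$. Then
$$Q_l=2t_l(1-hh')+(1-t_l)(2-h^2-h'^2)-2wSS' .$$
Since $\theta_1<\pi/4$, there is $h_*<1$ with $|\tanh\rho|\le h_*$ on $\mathcal R$. Consequently,
$$\Re Q_l\ge2(1-h_*^2)-Cw_0\ge c$$
for small $w_0$. At each step, (16) now gives $\Re(1-u_l)>0$ and $|1-u_l|<1$ for small $\delta$, so $u_l\in\mathbb D$. Every term in (3) is therefore analytic and bounded. ∎

## B Proof of Lemma 8

Let $\nu$ be a finitely supported real measure, and put
$$I(t)=\iint e^{-t\|X-Y\|^2}\,d\nu(x)\,d\nu(y).$$
Expanding $e^{2tX^\top Y}$ in monomials writes $I(t)$ as a sum of nonnegative terms. Keeping only the powers of $X_1$ gives
$$I(t)\ge\sum_{j\ge0}\frac{(2t)^j}{j!}\,\nu\big(X_1^je^{-t\|X\|^2}\big)^2 .$$
By the Cauchy–Schwarz inequality,
$$|\nu(e^{-tW})|=e^{-t(\tau^2+\eta)}\Big|\sum_{j\ge0}\frac{(-2\mathbf it\tau)^j}{j!}\,\nu\big(X_1^je^{-t\|X\|^2}\big)\Big|\le e^{-t\eta}\sqrt{I(t)} .$$
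Rescaling (1) by the constant $\delta$, and using the positivity and the tail of $\mu$, we have $\|\nu\|_K^2\ge c\int_1^\infty t^{-2}I(t)\,dt$. Since $\Re W>0$, we can write $e^{-W}/W=\int_1^\infty e^{-tW}dt$. Therefore
$$|\nu(f_0)|\le\int_1^\infty e^{-t\eta}\sqrt{I(t)}\,dt\le C\Big(\int_1^\infty t^2e^{-2t\eta}\,dt\Big)^{1/2}\|\nu\|_K .$$
The last integral is finite because $\eta>0$. Hence $\|f_0\|_K\le C$, with $C$ independent of $d$. ∎
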